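\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}

\journal{arXiv}

\begin{document}

\begin{frontmatter}

\title{Exact simulation of lossless FIFO networks with Poisson sources: polylogarithmic time for almost all link speeds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Digital twins of communication networks use fluid queue models because packet-level simulation spends at least one operation on every packet. The price is an approximation error. We show that for a large class of networks this trade-off can be avoided. We consider first-in first-out (FIFO) links with constant speeds and unlimited buffers, flows with fixed routes and packet sizes, and independent Poisson sources with piecewise constant rates. Fix such a network and a time horizon, and multiply all speeds and source rates by $N$. Suppose that the network is feed-forward or that its propagation delays are positive. Then, for almost all link speeds, the latency of any delivered packet and any per-flow queue size can be computed in $(\log N)^{1+o(1)}$ expected real-arithmetic operations, after a setup of $(\log N)^{2+o(1)}$. All answers belong to one trajectory, which has exactly the law of the packet network. In feed-forward networks the cost remains polylogarithmic at critical load, provided that a critically loaded link receives some flow that has crossed only underloaded links. A condition of this kind is needed by algorithms that read the source traffic: in a four-link network that violates it, $o(N/\log N)$ readings do not determine one exact latency. The constants depend on the network, the horizon and the rate profile.
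\end{abstract}

\end{frontmatter}

\section{Introduction}

A digital twin (DT) of a communication network has to estimate delays, queue sizes and throughputs fast enough to guide control decisions. The reference for accuracy is discrete event simulation, which follows every packet through every link. Its cost grows in proportion to the bit rate, and it is prohibitive at the speeds of current transport networks.

\medskip

Fluid models replace packets by rates. Coltraro, Ruiz and Velasco \cite{CRV} study one of them, the logistic queue model. They prove its basic properties, and they compare it with a packet simulator on a single link with packets of constant size. Their motivating aim is to have the precision of the packet simulator at a cost that hardly depends on the bit rate. In their experiments large queues are reproduced well. Nevertheless, they point out that aggregating the traffic in time causes an error that the model cannot remove. Moreover, their queue stays empty as long as the inflow is below capacity, whereas real packets do wait.

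\medskip

In this paper we ask whether any accuracy has to be given up. For the networks described in the abstract, the answer is no. We construct a simulator that answers questions about one exact packet-level trajectory and generates only polylogarithmically many packets for each answer.

\medskip

The main tool is the \emph{exit time} $\Lambda(t)=t+q(t)/\mu$ of a link with queue size $q$ and speed $\mu$, which is used in \cite{CRV} to express the FIFO property. We prove that the exit time of a packet link is close to a linear function, at every time scale, on each of a bounded number of intervals. The slopes are those of the fluid model. They tell us in which short windows of the traffic the exact answer has to be sought.

\section{Related work}

Fluid queues go back at least to Vickrey's point queue \cite{Vickrey}. In network simulation, the exchange of accuracy for speed has been studied through coarse time granularity \cite{AD}, event-driven fluid simulation \cite{FLGKT}, hybrid packet and fluid simulation \cite{KSWU} and tau-leaping \cite{SC}. These methods change the law of the trajectory. Memoization and fast-forwarding have recently been used to accelerate the packet simulation of model training traffic \cite{Long}. A survey of the area is \cite{Survey}.

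\medskip

Exact methods are known for other tasks. Perfect sampling produces the stationary state of networks with Markovian routing \cite{BCperfect}, and it can be accelerated by skipping passive events \cite{PBG}. Population protocols and chemical reaction networks can be simulated exactly in sublinear time, with a polynomial gain \cite{BHKMPT,PD}. The supremum of a L\'evy process, which describes a single queue, can be approximated at a geometric rate \cite{GMU}.

\medskip

The closest line of work is \emph{local access} to huge random objects \cite{GGN,BRY,BPR}. It gives consistent answers, in polylogarithmic time, about random walks on the line and on certain graphs, and about Dyck paths. A FIFO network with several flows is a different kind of object. Its state includes the order of the packets in every buffer, and the input of an internal link is neither Poisson nor Markov. We know of no earlier exact simulation of such networks whose cost is provably sublinear in the number of packets.

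\medskip

We borrow four ideas. The sources are generated lazily on a binary tree, as in \cite{GGN,BRY}. Rare large deviations are decided in advance, so that error bounds hold surely; this is in the spirit of \cite{BCrbm}. Nearly linear functions are inverted by interpolation search \cite{PIA}. Finally, the maximum of a random path is located by branch and bound, as was done for Brownian motion in \cite{GVM}.

\subsection{Contributions}

All upper bounds concern unlimited buffers and independent Poisson sources with a bounded number of rate changes.
\begin{enumerate}
\item For feed-forward networks that satisfy Condition (F) of Section \ref{sec:model}, we give an exact simulator with expected cost $(\log N)^{1+4K+o(1)}$ per query (Theorem \ref{thm:main}). Here $K$ bounds the number of critically loaded links along a path.
\item When no link is critical, we extend the result to cyclic routes with positive propagation delays, and to feed-forward networks with a priority class that stays below capacity (Theorems \ref{thm:cyclic} and \ref{thm:priority}). For FIFO networks, no link is critical for almost all link speeds (Corollary \ref{cor:generic}).
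\item We exhibit a network that violates Condition (F) at one link, in which any algorithm that reads the sources needs a nearly linear number of readings to find one exact latency (Theorem \ref{thm:lower}).
\end{enumerate}

\subsection{Organization}

Section \ref{sec:model} defines the packet network and derives its description by exit times. Section \ref{sec:props} proves the structural properties, and Section \ref{sec:sim} builds the simulator from them. Section \ref{sec:ext} contains the extensions and Section \ref{sec:lower} the lower bound. Section \ref{sec:dt} applies the results to the DT scenario of \cite{CRV}, and Section \ref{sec:concl} concludes.

\subsection{Notations}

\begin{enumerate}
\item[-] \textit{Size of the model}: $n$ links, $f$ flows and $m$ time slots.
\item[-] \textit{Horizon}: $N$, measured in units comparable to one transmission time. We assume that $N$ is large.
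\item[-] \textit{Scales}: $L=\ln N$, $B=L\ln L$ and $\omega(x)=\sqrt{Bx}+B$. Note that $\omega(x)/x$ is decreasing, and that $\omega(x)\le\varepsilon x+O(B)$ for every constant $\varepsilon>0$.
\item[-] \textit{Constants}: $C$ and the constants in $O(\cdot)$ depend only on $n,f,m$ and on the parameters $\kappa,\gamma$ introduced below, and can be computed from them. The value of $C$ may change between occurrences. We write $L^{a+o(1)}$ for a bound of the form $CL^a(\ln L)^C$.
\item[-] \textit{Cost}: real arithmetic, comparisons, integer parts, $\exp$, $\ln$ and uniform random numbers cost one operation each. Poisson and binomial variables can then be drawn in $O(1)$ expected operations \cite[Ch.~X]{Devroye}.
\end{enumerate}

\section{Derivation of the exit-time description}\label{sec:model}

\subsection{The packet network}

Flow $r$ has a packet size $s_r$ and a route made of distinct links. Link $e$ has a speed $\mu_e$, an unlimited FIFO buffer and a propagation delay $\delta_e\ge0$. It transmits a packet of flow $r$ in time $\tau_{er}=s_r/\mu_e$. The packet reaches its next link $\delta_e$ time units after the transmission ends. Simultaneous arrivals are ordered by flow index. The network is empty at time $0$ and is observed on $[0,N]$.

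The sources are independent Poisson processes. The rate $X_r(t)$ of source $r$ is constant on each of $m$ intervals, called \emph{slots}. A finite mix of packet sizes is modeled by several flows with the same route. We choose the unit of time and a number $\kappa\ge1$ so that
\[
1/\kappa\le\tau_{er}\le1,\qquad X_r(t)\in\{0\}\cup[1/\kappa,\kappa].
\]
With this normalization, multiplying all physical speeds and source rates by a factor multiplies $N$, the slot boundaries and the delays by that factor.

Draw an arc from $e$ to $e'$ if $e'$ comes right after $e$ on some route. The network is \emph{feed-forward} if this graph has no directed cycle. We assume this until Section \ref{sec:ext}.

A \emph{stream} is the sequence of times at which the packets of one flow arrive at, or leave, one link. We identify it with its counting function $A(t)$, the number of those times in $[0,t)$. A \emph{query} names a stream and asks either for $A(t)$ or for the time of its $k$-th packet, if that time is less than $N$. Per-flow queue sizes, throughputs and packet latencies are differences of such values.

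\subsection{Exit time}

Fix a link, drop its index, and ignore arrivals from time $N$ on. Let $A_r$ be the arrival stream of flow $r$, and let $D_r(t)$ be the number of its packets whose transmission \emph{starts} before $t$. Put
\[
W(t)=\sum_r\tau_rA_r(t),\qquad \phi(t)=t-W(t),\qquad I(t)=\max_{0\le u\le t}\phi(u).
\]
The function $\phi$ is left-continuous and jumps only downwards, so the maximum is attained. By the classical workload formula \cite{Lindley,Reich}, $I(t)$ is the idle time of the link in $[0,t]$, and $V(t)=I(t)-\phi(t)$ is the remaining transmission time of the packets that arrived before $t$. The \textbf{exit time} is
\[
\Lambda(t)=t+V(t)=W(t)+I(t).
\]
It is nondecreasing, with $\Lambda(0)=0$ and $\Lambda(N)\ge N$. Packets that arrive before $t$ have finished by time $\Lambda(t)$, and the others cannot start earlier. Hence
\begin{equation}\label{eq:fifo}
D_r(\Lambda(t))=A_r(t).
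\end{equation}
Moreover, the start times of the packets that arrive from $t$ on are obtained by serving them in order on a link that becomes free at $\Lambda(t)$. The \emph{output streams} of the link are the departures $D_r(t-\tau_r)$ and the arrivals $D_r(t-\tau_r-\delta)$ at the next link.

\subsection{Possible rates}

A fluid link that receives packet rates $\lambda_r$ has load $\rho=\sum_r\tau_r\lambda_r$. It forwards this traffic at rates $\lambda_r/\rho$ if there is a backlog, and at rates $\lambda_r/\max\{1,\rho\}$ otherwise. This motivates the next definition, in which $\gamma\in(0,1)$ is a fixed margin.

\begin{defn}[\textbf{Possible rates}]\label{def:rates}
The possible rates of flow $r$ at its first link are $0$ and the values of $X_r$. A \emph{rate vector} of a link is a choice of one possible rate $\lambda_r$ for each flow through it, and its \emph{load} is $\rho=\sum_r\tau_r\lambda_r$. The link is \emph{light} if all its loads are at most $1-\gamma$.

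The possible rates of flow $r$ at its next link are the numbers $\lambda_r/\max\{1,\rho\}$ and, if the link is not light, also the numbers $\lambda_r/\rho$ with $\rho>0$.

A rate vector is \emph{critical} if $|\rho-1|<\gamma$, and a link is critical if it has such a vector. A flow is \emph{fresh} at a link if all the earlier links of its route are light.
\end{defn}

Zero is always a possible rate. Since $\lambda_r/\rho\le\kappa$ and $\rho\le f\kappa$, all other possible rates lie in $[1/C,\kappa]$. Our only assumption on the loads is the following.

\medskip
\noindent\textbf{Condition (F).} \emph{Every critical rate vector of every link gives a positive rate to some flow that is fresh at that link.}
\medskip

This holds if no link is critical. Overloaded links are allowed, so backlogs may contain order $N$ packets.

\section{Mathematical properties of the packet network}\label{sec:props}

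In this section we prove that a certain kind of regularity passes through FIFO links. Afterwards we study where $\phi$ can be close to its maximum.

\begin{defn}[\textbf{Regular streams}]
A function $F$ is \emph{nearly linear with slope $v$} on $[a,b]$ if
\[
|F(t)-F(s)-v(t-s)|\le C\,\omega(t-s)\qquad\text{for all } a\le s\le t\le b.
\]
A stream is \emph{regular} if $[0,N]$ can be cut into $O(1)$ closed intervals, called \emph{phases}, on each of which it is nearly linear with slope equal to a possible rate. We also require it to be constant on the phases with slope $0$.
\end{defn}

The constants will grow from one link to the next, but this happens at most $n$ times. If the arrival streams of a link are regular, we cut $[0,N]$ at the endpoints of all their phases. Each resulting \emph{common phase} has a rate vector and a load $\rho$. On it, $W$ and $\phi$ are nearly linear with slopes $\rho$ and $1-\rho$.

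We divide each common phase $[a,b]$ into \emph{pieces}, and we give each piece a slope $v$.
\begin{enumerate}
\item[-] If the link is light, $[a,b]$ is one piece, with $v=1$.
\item[-] Otherwise, let $c$ be the first point of $[a,b]$ at which $\phi\ge I(a)$, or $c=b$ if there is none. The pieces are $[a,c]$, with $v=\rho$, and $[c,b]$, with $v=\max\{1,\rho\}$.
\end{enumerate}

\begin{prop}[\textbf{Propagation of regularity}]\label{prop:prop}
Suppose that the arrival streams of a link are regular. Then:
\begin{enumerate}
\item[1.] If the link is light, $V=O(B)$ on $[0,N]$.
\item[2.] On every piece, $\Lambda$ is nearly linear with slope $v$.
\item[3.] For every piece $[a',b']$ with $v>0$, the function $D_r$ is nearly linear with slope $\lambda_r/v$ on $[\Lambda(a'),\Lambda(b')]$. The output streams are regular.
\end{enumerate}
\end{prop}

\begin{proof}
1. For $s\le t$ in one common phase,
\[
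\phi(s)-\phi(t)\le C\omega(t-s)-\gamma(t-s)\le O(B).
\]
Adding over the $O(1)$ common phases gives the same bound for all $s\le t$. Hence $V=O(B)$, which also proves the second claim for light links.

\smallskip
2. Let the link not be light. On $[a,c]$ the function $I$ is constant, so $\Lambda$ differs from $W$ by a constant. Now let $c\le s<t\le b$ and $\ell=t-s$. If $\rho\ge1$, then
\[
0\le I(t)-I(s)\le\max_{[s,t]}\phi-\phi(s)\le C\omega(\ell),
\]
so $\Lambda=W+I$ is nearly linear with slope $\rho$.

If $\rho<1$, we must show that $|V(t)-V(s)|=O(\omega(\ell))$. In one direction,
\[
V(t)-V(s)\le\max_{[s,t]}\phi-\phi(t)\le C\omega(\ell).
\]
In the other, since $V\ge0$ and $I$ is nondecreasing,
\begin{equation}\label{eq:drop}
V(s)-V(t)\le\min\{V(s),\ (1-\rho)\ell+C\omega(\ell)\}.
\end{equation}
As $\phi(c)=I(c)$, we have $I(s)=\phi(s-x)$ for some $x\in[0,s-c]$. Therefore
\[
0\le V(s)\le C\omega(x)-(1-\rho)x.
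\]
If $x\le\ell$, this gives $V(s)\le C\omega(\ell)$. If $x>\ell$, it gives $(1-\rho)\ell\le C\ell\,\omega(x)/x\le C\omega(\ell)$. In both cases the right-hand side of (\ref{eq:drop}) is $O(\omega(\ell))$.

\smallskip
3. Take a grid of mesh at most $1$ on $[a',b']$. Any $s\in[\Lambda(a'),\Lambda(b')]$ lies between the values of $\Lambda$ at some grid point $u$ and at the next one. By near linearity and (\ref{eq:fifo}),
\[
s=\Lambda(u)+O(B),\qquad D_r(s)=A_r(u)+O(B).
\]
For $s\le t$, choose grid points $u\le u'$ in this way. Then
\[
t-s=v(u'-u)+O(\omega(u'-u)).
\]
Since $v\ge1/C$, it follows that $u'-u=O(t-s+B)$, and so $\omega(u'-u)=O(\omega(t-s))$. Consequently
\[
D_r(t)-D_r(s)=\lambda_r(u'-u)+O(\omega(t-s))=\frac{\lambda_r}{v}(t-s)+O(\omega(t-s)).
\]
The slope $\lambda_r/v$ is a possible rate. If it is $0$, then $D_r$ is constant on the interval by (\ref{eq:fifo}). On a piece with $v=0$ both $W$ and $I$ are constant, so $\Lambda(a')=\Lambda(b')$. Thus the intervals just treated cover $[0,N]$. Shifting in time only adds an initial phase without packets.
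\end{proof}

By induction, if the sources are regular then so are all the streams. Next we show that a fresh flow is almost independent of the rest of the traffic of a link.

\begin{prop}[\textbf{Decoupling}]\label{prop:dec}
Suppose that the sources are regular and that flow $r$ is fresh at link $e$. Let $S_r$ be its source stream, equal to $0$ at negative times, and let $d$ be its total propagation delay before $e$. Let $\tilde\phi$ be the function $\phi$ of link $e$ when source $r$ is switched off. Then
\[
\phi(t)=\tilde\phi(t)-\tau_{er}S_r(t-d)+O(B)\qquad\text{on }[0,N].
\]
\end{prop}

\begin{proof}
Since $0$ is a possible rate, Proposition \ref{prop:prop} applies to both networks, with the same light links. At a light link every flow $j$ satisfies
\[
0\le A_j-D_j\le\kappa V=O(B),
\]
and a shift by $\tau_j$ changes $D_j$ by at most $1$. So a light link only delays each stream by its propagation delay, up to an error $O(B)$ in the counts. In particular, flow $r$ reaches $e$ with count $S_r(t-d)+O(B)$.

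It remains to show that the counts of each other flow at $e$ differ by $O(B)$ between the two networks. We prove this by induction over the links upstream of $e$, marking the second network with a tilde. Light links preserve the property, as we have just seen. An upstream link that is not light does not carry flow $r$, because $r$ is fresh at $e$ and the network is feed-forward. At such a link $W-\tilde W$, $I-\tilde I$ and $\Lambda-\tilde\Lambda$ are therefore $O(B)$. Given $t$, choose $u$ with $\Lambda(u)=t+O(B)$. At most $\kappa x+1$ transmissions start in an interval of length $x$, so (\ref{eq:fifo}) gives
\[
D_j(t)=A_j(u)+O(B)=\tilde A_j(u)+O(B)=\tilde D_j(t)+O(B).\qedhere
\]
\end{proof}

The following estimate allows the rest of the traffic to be arbitrary.

\begin{prop}[\textbf{Few near-maximizers}]\label{prop:near}
Let $S$ count the points of a Poisson process whose rate is at least $1/\kappa$ on an interval $J\subset[0,N]$. Let $\psi=g-\tau S$, where $\tau\ge1/\kappa$ and $g$ is a deterministic piecewise linear function, possibly with jumps. With probability $1-O(N^{-8})$ the following holds. For every $\eta\in[L,N^2]$ and every interval $J'\subset J$ on which $|\psi|\le N^2$, the set
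\[
\{t\in J':\ \psi(t)\ge\sup\nolimits_{J'}\psi-\eta\}
\]
is covered by $O(L)$ intervals of length $O(L\eta^2)$.
\end{prop}

\begin{proof}
We use the bound $P(Z\le EZ-x)\le e^{-x^2/(2EZ)}$ for a Poisson variable $Z$. Fix integers $s\in J$, $y$ and $z\ge L$. Put $h=\lceil40\kappa z\rceil$ and $\Delta=80\kappa h^2L$, and consider the windows
\[
U_k=[s+(k-1)\Delta,\ s+k\Delta)\cap J,\qquad k\ge1.
\]
Let $F_k$ be the event that $U_k$ is the first window containing a point with $\psi\ge y$. These events are disjoint. Let $E_k$ be the event that $\psi<y$ on $U_1\cup\dots\cup U_{k-1}$ and $\psi\ge y-z$ somewhere in $U_{k+1}$.

Suppose that $U_{k+1}$ is not empty. The mean number of points in $U_k$ is then $\nu\ge80h^2L$. Delete each of these points independently with probability $\theta=2h/\nu$, and let $P'$ be the law of the resulting process. The number of deleted points is Poisson with mean $2h$, so it is at least $h$ except with probability $e^{-h/4}\le N^{-10}$. Such a deletion does not change $\psi$ before $U_k$, and it raises $\psi$ by at least $z$ on $U_{k+1}$. Hence
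\[
P(E_k)\le P'(F_k\cup F_{k+1})+N^{-10}.
\]
Let $Z$ be the number of points in $U_k$. The density of $P'$ with respect to $P$ is $(1-\theta)^Ze^{\theta\nu}\le e^{\theta(\nu-Z)}$. Since $\theta^2\nu\le1/(20L)$, the density can exceed $e^2$ only if $Z<(1-\theta)\nu-1/\theta$. Under $P'$ this has probability at most $\exp(-1/(2\theta^2\nu))\le N^{-10}$. Therefore
\[
P(E_k)\le e^2P(F_k\cup F_{k+1})+2N^{-10},
\]
and summing over the at most $N$ relevant indices gives $\sum_kP(E_k)<16$.

The same argument bounds the sum over $k\ge k_0$ conditionally on the process before $U_{k_0}$. Also, $E_k$ is determined by the process before $U_{k+2}$. Consider the indices of one parity. At the start, and after each occurrence of an $E_k$, Markov's inequality shows that $32$ further occurrences have conditional probability at most $1/2$. So, counting both parities, at most $64\lceil20L\rceil$ of the $E_k$ occur, except with probability $2N^{-13}$. By a union bound this holds, with probability $1-O(N^{-8})$, for all the $O(N^5)$ triples $(s,y,z)$ with $|y|,z\le N^2+2$.

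Now take $J'$ and $\eta$. Let $s$ be the first integer in $J'$; if there is none, the claim is trivial. Put $y=\lfloor\sup_{J'}\psi\rfloor+1$ and $z=\lceil\eta\rceil+1$. A point $t\ge s$ of the set in the statement satisfies $\psi(t)\ge y-z$, while $\psi<y$ on $[s,t]$. So $t$ lies in $U_1$, or in a window $U_{k+1}$ for which $E_k$ occurs. The part of $J'$ before $s$ has length at most $1$, and $\Delta=O(L\eta^2)$.
\end{proof}

\begin{cor}\label{cor:good}
Assume Condition (F). There is an event $\mathcal G$ of probability $1-O(N^{-8})$ with the following property. Suppose that $\mathcal G$ occurs and the sources are regular. Let $[a,b]$ be a common phase with a critical rate vector, let $t\in[a,b]$, and let $B\le\eta\le N$. Then the points of $[a,t]$ at which $\phi\ge\max_{[a,t]}\phi-\eta$ are covered by $O(L)$ intervals of length $O(L\eta^2)$.
\end{cor}

\begin{proof}
Take a link $e$, a flow $r$ that is fresh at $e$, and a slot on which $X_r>0$. Let $J$ be that slot, shifted by $d$ and intersected with $[0,N]$. Condition on the other sources, which determine $\tilde\phi$, and apply Proposition \ref{prop:near} to $\psi(u)=\tilde\phi(u)-\tau_{er}S_r(u-d)$. Let $\mathcal G$ be the intersection of these $O(1)$ events.

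By (F), some fresh flow $r$ has slope at least $1/C$ on $[a,b]$. On an interval where the shifted rate $X_r(\cdot-d)$ vanishes, including $[0,d)$, its arrival count grows by $O(B)$. So such an interval meets $[a,b]$ in length $O(B)$. The rest of $[a,t]$ lies in at most $m$ intervals $J$ as above. By Proposition \ref{prop:dec}, a point of $J$ as in the statement is within $\eta+O(B)$ of maximizing $\psi$ on $J\cap[a,t]$. Finally, $|\psi|=O(N)$ for regular sources.
\end{proof}

\section{The exact simulator}\label{sec:sim}

A \emph{probe} of a stream $A$ on a window $[s,t)$ of length $O(B)$ returns $A(s)$ and the list of packet times in the window. With $s=t$ it simply evaluates $A$. We show first how to probe the sources, and then how to probe the outputs of a link by probing its inputs. The windows will grow by a constant factor at each link.

\subsection{Traffic generation}

\begin{prop}[\textbf{Lazy sources}]\label{prop:src}
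The sources can be constructed, with their exact law, together with an event $\mathcal R$ of probability $1-O(N^{-9})$ that is decided at the start in $O(1)$ operations. On $\mathcal R$ the sources are regular, with the slots as phases, and each probe costs $L^{1+o(1)}$ expected operations. In any case, the sample can be completed in $O((N+M)^2)$ expected operations, where $M$ is the total number of packets.
\end{prop}

\begin{proof}
Take a source and a slot with rate $\lambda$. Halve the slot repeatedly until the cells have length at most $1$. Draw the Poisson count of the slot. Split the count $k$ of each cell between its halves with a binomial$(k,1/2)$ draw, and place the points of each final cell uniformly. This gives a Poisson process, and there are $O(N)$ Poisson and binomial draws in all.

For a cell $J$ with count $k_J$, put $\varepsilon_J=|\sqrt{k_J}-\sqrt{\lambda|J|}|$. Call a Poisson draw \emph{typical} if $\varepsilon_J\le\sqrt{10L}$. Call a binomial draw typical if it is within $\sqrt{5Lk}$ of $k/2$. By the Chernoff and Hoeffding bounds, each draw is atypical with conditional probability at most $p=2N^{-10}$. Its law can therefore be written as $(1-p)\pi+p\pi'$, where $\pi$ is the law conditioned on being typical and $\pi'$ is a probability law.

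Give each draw an independent flag with probability $p$. Use $\pi'$ for flagged draws and $\pi$ for the others. This does not change the law of the sources. Let $\mathcal R$ be the event that there is no flag. Its probability is explicit, so one uniform variable decides it.

On $\mathcal R$ all draws are typical. A half $J'$ of a cell $J$ then satisfies $\varepsilon_{J'}\le\varepsilon_J/\sqrt2+\sqrt{10L}$. Hence every cell has $\varepsilon_J\le4\sqrt{10L}$, and so
\[
\bigl|k_J-\lambda|J|\bigr|=O(\sqrt{L|J|}+L).
\]
An interval of length $x$ inside the slot is the union of at most two cells from each of $O(\ln(2+x))$ generations, and of parts of at most two final cells. Its count therefore differs from $\lambda x$ by
\[
O\bigl(\sqrt{Lx}+L\ln(2+x)\bigr)=O(\omega(x)).
\]
For the last equality, treat $x\le L^4$ and $x>L^4$ separately. This proves regularity.

On $\mathcal R$ we make each draw only when it is first needed, by rejection, and store it in the tree of cells. A probe visits $O(L+B)$ cells and sorts $O(B)$ points. If $\mathcal R$ fails, we sample the flags conditioned on there being at least one, and make each draw by inversion in $O(N+M)$ operations.
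\end{proof}

\subsection{Two search procedures}

\begin{prop}[\textbf{Inversion}]\label{prop:inv}
Let $F$ be nearly linear on $[a,b]$ with known slope $v\ge1/C$, where $b-a=O(N)$. Given $y$, we can find with $O(\ln L)$ evaluations of $F$ an interval $[u,u']\subset[a,b]$ of length $O(B)$ such that $F<y$ on $[a,u)$ and $F>y$ on $(u',b]$.
\end{prop}

\begin{proof}
Start with $[a,b]$ and maintain the two inequalities. Let the current interval $[u,u']$ have length $\ell$. On it, $F$ is within $E=C\omega(\ell)$ of the line through $(u,F(u))$ with slope $v$. Let $z$ be the point at which this line takes the value $y$. The points $z-E/v$ and $z+E/v$, projected on $[u,u']$, are valid new endpoints. The ratio $x=\ell/B$ is thus replaced by at most $C(\sqrt x+1)$, and it is $O(1)$ after $O(\ln\ln N)$ steps.
\end{proof}

\begin{prop}[\textbf{Maximization}]\label{prop:max}
Suppose that the sources are regular, and let $t$ lie in a common phase $[a,b]$ of a link. If the rate vector is not critical, $\max_{[a,t]}\phi$ can be computed exactly with $O(1)$ probes of the arrival streams. If it is critical, the maximum can still be computed exactly, and under (F) this takes $O(BL^3)$ probes on $\mathcal G$.
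\end{prop}

\begin{proof}
One probe of each arrival stream determines $\phi$ on a closed window of length $O(B)$. If $\rho\le1-\gamma$, near linearity gives $\phi(u)<\phi(t)$ whenever $t-u>CB$. If $\rho\ge1+\gamma$, it gives $\phi(u)<\phi(a)$ whenever $u-a>CB$. In both cases one window suffices.

In the critical case we may assume that $t-a>B$. Start with the single cell $[a,t]$. In each round, halve all the remaining cells and evaluate $\phi$ at their endpoints. On a cell of length $\ell$, the function $\phi$ exceeds its larger endpoint value by at most $E=C\omega(\ell)$, where we take $C\ge1$. To see this, compare with the right endpoint if $\rho\le1$ and with the left one otherwise. Discard the cells whose larger endpoint value is more than $E$ below the best value seen. Stop when $\ell\le B$, and probe the remaining cells.

A cell that contains a maximizer is never discarded. So the result is exact, and in every round the best value seen is within $E$ of the maximum. Each surviving cell thus has an endpoint within $\eta=2E$ of the maximum, and $\eta=O(\sqrt{B\ell})$ because $\ell>B/2$. By Corollary \ref{cor:good}, on $\mathcal G$ these endpoints lie in $O(L)$ intervals of length $O(LB\ell)$. Hence $O(BL^2)$ cells survive each of the $O(L)$ rounds.
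\end{proof}

\subsection{From one link to the network}

\begin{prop}[\textbf{One link}]\label{prop:link}
Suppose that the arrival streams of a link are regular, with known phases and slopes. The phases and slopes of its output streams can be found with $O(L)$ maximizations and probes of the arrival streams. After that, a probe of an output stream needs $O(\ln L)$ maximizations and probes of the arrival streams, and $L^{1+o(1)}$ further operations.
\end{prop}

\begin{proof}
For $t$ in a common phase $[a,b]$ we have
\[
I(t)=\max\Bigl\{I(a),\ \max_{[a,t]}\phi\Bigr\}.
\]
Compute and store $I$ at the endpoints of the common phases, from left to right. From then on, one maximization and $O(1)$ probes evaluate $\Lambda=W+I$ at any point. To find the point $c$ of a common phase, bisect on the condition $\max_{[a,t]}\phi\ge I(a)$ down to an interval of length at most $1$, and probe that interval. Evaluating $\Lambda$ at the endpoints of the pieces gives the output phases, by Proposition \ref{prop:prop}.

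It remains to probe $D_r$ on a window $[s,t)$. After splitting the window into $O(1)$ parts, we may assume that it lies in $[\Lambda(a'),\Lambda(b')]$ for a piece $[a',b']$ with $v>0$. Apply Proposition \ref{prop:inv} to $\Lambda$ with the levels $s$ and $t$, and enlarge the two resulting intervals by $1$ on each side, within the piece. Let $u$ be the left end of the first and $u'$ the right end of the second. Then
\[
s-O(B)\le\Lambda(u)\le s,\qquad t\le\Lambda(u')\le t+O(B),
\]
and $u'-u=O(B)$ by near linearity. Probe all the arrival streams on $[u,u')$, and serve these $O(B)$ packets in FIFO order on a link that becomes free at $\Lambda(u)$. By (\ref{eq:fifo}), this yields $D_r(\Lambda(u))$ and all the start times in $[\Lambda(u),\Lambda(u'))$. This interval contains the window.
\end{proof}

\begin{thm}[\textbf{Exact simulation in polylogarithmic time}]\label{thm:main}
Consider a feed-forward packet network as in Section \ref{sec:model} that satisfies Condition (F). Suppose that every directed path contains at most $K$ critical links. There is a randomized algorithm with the following properties:
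\begin{enumerate}
\item[1.] Its answers to any sequence of queries, which may be chosen adaptively, are those of a single trajectory that has exactly the law of the packet network.
\item[2.] Its setup costs $(\log N)^{2+4K+o(1)}$ expected operations.
\item[3.] Each query costs $(\log N)^{1+4K+o(1)}$ expected operations.
\end{enumerate}
The bounds are uniform over all such networks with given $n,f,m,\kappa,\gamma$.
\end{thm}

\begin{proof}
Construct the sources as in Proposition \ref{prop:src}. If $\mathcal R$ occurs, all the streams are regular by Proposition \ref{prop:prop}. We then set up the links in topological order and answer probes recursively, as in Proposition \ref{prop:link}.

A query for a count is one probe. For the time of the $k$-th packet of a stream, we first find its phase from the counts at the phase endpoints. That phase has positive slope. We apply Proposition \ref{prop:inv} with the level $k-1/2$, and probe the resulting interval enlarged by $1$.

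If $\mathcal R$ fails, or if a maximization ever exceeds the bound of Proposition \ref{prop:max}, we complete the sample of the sources, keeping all the draws already made, and simulate every packet. In all cases the answers are those of the network driven by the constructed sources. This proves the first claim.

The full simulation is needed only outside $\mathcal R\cap\mathcal G$, which has probability $O(N^{-8})$. Since $E[(N+M)^4]=O(N^4)$, the Cauchy--Schwarz inequality shows that it adds $O(1)$ to any of the expected costs. Otherwise, a probe of a source costs $L^{1+o(1)}$. Each link multiplies the cost of a probe by $O(\ln L)$ if it is not critical, and by $O(BL^3\ln L)=L^{4+o(1)}$ if it is. So any probe costs $L^{1+4K+o(1)}$. A query needs $O(\ln L)$ probes, and the setup costs at most $O(L)$ times this bound.
\end{proof}

\begin{rem}\label{rem:trace}
The algorithm sees the sources only through probes, and a probe amounts to $O(B)$ queries. It can therefore be run on recorded traffic. If $K=0$, it is then deterministic and exact for \emph{every} regular source traffic with known phases, slopes and constant, whether Poisson or not. For recorded Poisson traffic under (F), it is exact and makes polylogarithmically many queries to the sources per answer, with probability $1-O(N^{-8})$.
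\end{rem}

\section{Extensions}\label{sec:ext}

\subsection{Cyclic routes}

Let the routes be arbitrary, and suppose that $\delta_e\ge N/H$ for every link, where $H$ is an integer. At \emph{stage} $k=1,\dots,H$ we consider every link with its arrivals in $[0,kN/H)$. These arrivals come from the sources, or from transmissions that started before $(k-1)N/H$. So they are determined by stage $k-1$.

We apply Definition \ref{def:rates} stage by stage: the rate vectors of a link at stage $k$ give the possible rates at the next links at stage $k+1$. At stage $1$, a flow has only the possible rate $0$ beyond its first link.

\begin{thm}\label{thm:cyclic}
If $\delta_e\ge N/H$ for all links and no link is critical at any stage, the conclusions of Theorem \ref{thm:main} hold with $K=0$. The constants depend also on $H$.
\end{thm}

\begin{proof}
Apply Propositions \ref{prop:prop} and \ref{prop:link} to the $nH$ pairs formed by a link and a stage, in order of stages. The inputs of each pair are sources or outputs of the previous stage. Only the non-critical case of Proposition \ref{prop:max} occurs, and that case uses nothing but the regularity of the inputs. Stage $H$ gives all the streams on $[0,N]$. The rest of the proof of Theorem \ref{thm:main} is unchanged.
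\end{proof}

\subsection{Almost all link speeds}

\begin{cor}\label{cor:generic}
Fix routes, packet sizes, propagation delays, a horizon $T$ and piecewise constant source rates with finitely many changes. Suppose that the network is feed-forward or that all delays are positive. For every vector of link speeds outside a finite union of algebraic hypersurfaces, the following holds. When all speeds and source rates are multiplied by $N$, the network can be simulated exactly, in the sense of Theorem \ref{thm:main}, with expected setup cost $(\log N)^{2+o(1)}$ and expected query cost $(\log N)^{1+o(1)}$.
\end{cor}

\begin{proof}
In the cyclic case take $H=\lceil T/\min_e\delta_e\rceil$. Enlarge the lists of possible rates by allowing both $\lambda_r$ and $\lambda_r/\rho$ after every link. The loads then belong to a finite list of rational functions of the speeds, which does not depend on $N$ or $\gamma$.

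The bit rate $s_r\lambda_r$ of a flow at link $e$ is either a source bit rate or at most the speed of an earlier link of its route. That link is not $e$. So every load of $e$ tends to $0$ when $\mu_e\to\infty$ with the other speeds fixed, and it is not identically $1$. Outside the finitely many hypersurfaces on which some load equals $1$, there is a $\gamma>0$ for which no link is critical. After the change of time unit, $\kappa$ is fixed and the horizon is proportional to $N$. Now apply Theorem \ref{thm:main} or Theorem \ref{thm:cyclic}.
\end{proof}

\subsection{Priority queues}

At a \emph{priority link} each flow is either high or low. When the link is free it takes the oldest high packet present, or the oldest low packet if there is no high one. Transmissions are not interrupted. Let $\rho_1$ be the part of the load due to the high flows.

After such a link, the possible rates of a high flow are unchanged. Those of a low flow are $0$ and the numbers
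\begin{equation}\label{eq:low}
\lambda_r\,\frac{1-\rho_1'}{v-\rho_1},\qquad v\in\{\rho,\max\{1,\rho\}\},\quad v>\rho_1,
\end{equation}
where $\rho_1'$ is the high load of any rate vector of the link.

\begin{thm}\label{thm:priority}
Consider a feed-forward network of FIFO links and priority links. Suppose that no link is critical, and that $\rho_1\le1-\gamma$ for every rate vector of every priority link. Then the conclusions of Theorem \ref{thm:main} hold with $K=0$.
\end{thm}

\begin{proof}
We must extend Propositions \ref{prop:prop} and \ref{prop:link} to a priority link. The functions $W,I,\Lambda$ and the pieces do not depend on the order of service, so we treat them as before. Write $W=W_1+W_2$ for the high and low parts, and put
\[
\chi(t)=t-W_1(t),\qquad \Theta(u)=W_2(u)+I(u)=\Lambda(u)-W_1(u).
\]
We regard the time after $N$ as one more common phase, without arrivals. On each common phase $\chi$ is nearly linear with slope $1-\rho_1\ge\gamma$. Hence, for all $s\le t$,
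\begin{equation}\label{eq:chi}
\gamma(t-s)/2-O(B)\le\chi(t)-\chi(s)\le t-s.
\end{equation}
On each piece $\Theta$ is nearly linear with slope $v-\rho_1$. Either this slope is at least $1/C$, or it is $0$ and the piece contains no low arrivals.

Let $\Lambda_1(u)$ and $\Lambda_2(u)$ be the times at which a high and a low test packet of size zero would be taken, if it arrived at $u$ ahead of the simultaneous arrivals of its class. Both functions are nondecreasing, and each satisfies (\ref{eq:fifo}) for the flows of its class.

The high work remaining at time $u$ is at most $1+\max_{s\le u}(\chi(s)-\chi(u))$, since at most one low packet is in transmission during a period in which high work is present. By (\ref{eq:chi}), $\Lambda_1(u)=u+O(B)$.

While the low test packet waits, the work ahead of it at time $t$ is $\Theta(u)-\chi(t+)$. So $\Lambda_2(u)$ is the first $t\ge u$ at which this quantity vanishes. No high packet arrives at that instant, and therefore
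\begin{equation}\label{eq:prio}
\chi(\Lambda_2(u))=\Theta(u).
\end{equation}
We evaluate $\Lambda_2(u)$ by applying Proposition \ref{prop:inv} to $\chi$ on each common phase and probing the resulting intervals.

Cut the pieces further where $\Lambda_2$ crosses an endpoint of a common phase. It suffices to locate these points to within $1$, by bisection, because (\ref{eq:chi}) and (\ref{eq:prio}) show that $\Lambda_2$ varies by $O(B)$ on a unit interval. By (\ref{eq:prio}), on each new piece $\Lambda_2$ is nearly linear with slope $(v-\rho_1)/(1-\rho_1')$, where $\rho_1'$ is the high load of the common phase into which it maps. Part 3 of the proof of Proposition \ref{prop:prop}, applied to $\Lambda_1$ and $\Lambda_2$, now shows that the outputs are regular, with the rates (\ref{eq:low}) for the low flows.

To probe the start times on $[s,t)$, find $u\le u'$ with
\[
s-O(B)\le\Lambda_2(u)\le s,\qquad t\le\Lambda_2(u')\le t+O(B).
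\]
On a piece with positive slope we do this as in Proposition \ref{prop:link}. On a piece with slope $0$ the function $\Theta$ is constant and $\Lambda_2$ varies by $O(B)$, so an endpoint serves. By (\ref{eq:chi}) and (\ref{eq:prio}), $\Theta(u')-\Theta(u)=O(B)$. Hence the low arrivals in $[u,u')$ lie in $O(1)$ windows of length $O(B)$, one for each piece with positive slope. Probe them, and probe the high arrivals in $[\Lambda_2(u),t)$.

At time $\Lambda_2(u)$ the link is free, holds no high packet, and has sent exactly the low packets that arrived before $u$. We can therefore simulate it from that time up to $t$. The same local simulation evaluates $\Lambda_1$ at the phase endpoints. An output probe thus needs $L^{o(1)}$ input probes, and the setup needs $L^{1+o(1)}$.
\end{proof}

\section{A network that needs almost all of its traffic}\label{sec:lower}

We now show that Condition (F) cannot simply be removed from Remark \ref{rem:trace}. Take four links $e_1,e_2,e_3,e_4$, with transmission times $1,1,1/4,1$ and no propagation delays. Flow $1$ has rate $2$ and route $e_1,e_3,e_4$. Flow $2$ has rate $1/2$ and route $e_2,e_3$.

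With $\gamma=1/4$, only $e_4$ is critical. Condition (F) fails there because $e_1$ is overloaded. If the speed of $e_4$ is changed to any other fixed value, Theorem \ref{thm:main} applies with $K=0$ for a small enough $\gamma$.

\begin{thm}\label{thm:lower}
In this network, consider any randomized algorithm that makes at most $q=o(N/\log N)$ adaptive queries to the source streams. The probability that it outputs the exact time at which packet $k=\lfloor N/2\rfloor$ of flow $1$ leaves $e_4$ tends to $0$.
\end{thm}

\begin{proof}
Extend the sources to $[0,\infty)$. With probability tending to $1$ this does not affect packet $k$. Let $\alpha_j$ be the time at which packet $j$ of flow $1$ leaves $e_1$. Then $\alpha_j-j$ is the idle time of $e_1$ up to that moment. Since $e_1$ is overloaded, there are almost surely $\theta$, $j_0$ and $g>0$ such that
\[
\alpha_j=\theta+j\quad(j\ge j_0),\qquad \alpha_j\le\theta+j-g\quad(j<j_0).
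\]
Their law does not depend on $N$.

Each flow reaches $e_3$ with gaps of at least $1$, so a busy period of $e_3$ contains at most one packet of each flow. Packet $j$ of flow $1$ therefore waits $(1/4-x_j)^+$ there, where $x_j$ is the time since the previous arrival of flow $2$. Packet $k$ leaves $e_4$ at time
\[
k+\tfrac54+\max_{j\le k}\bigl(\alpha_j-j+(\tfrac14-x_j)^+\bigr).
\]
Put $x=\min_{j_0\le j\le k}x_j$. If $x<\min\{g,1/4\}$, this time equals $k+3/2+\theta-x$.

Divide time into the cells $[\theta+j-1,\theta+j)$, $j\in\mathbb Z$. The \emph{offset} of a packet of flow $2$ is the distance from its emission time to the right end of its cell. Each such packet reaches $e_3$ an integer time after the emission of the packet that opened its busy period at $e_2$. So, if $x<1$, then $x$ is the offset of some packet.

Let $\varepsilon=((q+1)NL)^{-1/2}$, so that $N\varepsilon\to\infty$ and $(q+1)L\varepsilon\to0$. We claim that $P(x\le\varepsilon)\to1$. Condition on source $1$, and consider the cells with $j_0\le j<k$. Those that begin with $e_2$ busy correspond to distinct packets, and about $k/2$ packets are emitted up to that time. Hence, with probability tending to $1$, at least $k/3$ of these cells begin with $e_2$ empty. Given the past, such a cell contains exactly one emission, with offset at most $\varepsilon$, with probability $\varepsilon e^{-1/2}/2\ge\varepsilon/4$. In that case $x_{j+1}\le\varepsilon$. Since $(1-\varepsilon/4)^{k/3}\to0$, the claim follows.

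Now reveal to the algorithm all of source $1$, the number of emissions of flow $2$ in each cell, and the contents of the two cells cut by the times $0$ and $N$. The remaining offsets are independent and uniform on $(0,1)$, and each query can be answered by opening at most one cell. With probability tending to $1$, no cell has more than $L$ emissions. So the probability that an offset of at most $\varepsilon$ is ever revealed is at most $\varepsilon+qL\varepsilon+o(1)$, which tends to $0$.

Thus, with probability tending to $1$, the correct answer is $k+3/2+\theta-x$, where $x$ is an offset in an unopened cell. Given everything that the algorithm has seen, those finitely many offsets are still uniform. Its output matches one of them with probability $0$.
\end{proof}

\begin{rem}
Theorem \ref{thm:lower} concerns exact answers for a given realization of the sources. It does not exclude a fast sampler for this network that generates its randomness in another way. Nor does it say that every network violating (F) is hard.
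\end{rem}

\section{Digital twin use case}\label{sec:dt}

The scenario of \cite[Section 8]{CRV} has four access links of $25$ Gb/s, one core link of $100$ Gb/s and five destination links of $20$ Gb/s. A proportion $p_{ij}$ of the traffic of origin $i$ goes to destination $j$. We make two changes to it: each origin is a Poisson source with a piecewise constant rate, and the core buffer is unlimited. Choosing the destinations independently then gives $20$ independent Poisson flows in a feed-forward network.

Suppose that every origin stays below $25(1-\gamma)$ Gb/s; the mean in \cite{CRV} is about $12.5$ Gb/s. Then the access links and the core link are light, so every flow is fresh at its destination link. Condition (F) holds whatever the loads of the destination links are, and $K\le1$.

By Theorem \ref{thm:main}, the exact latency of any delivered packet costs $(\log N)^{5+o(1)}$ expected operations, even if some destination links are critical or overloaded. The cost is $(\log N)^{1+o(1)}$ if none of them is critical. The additional priority flow considered in \cite{CRV} is covered by Theorem \ref{thm:priority}, provided that its load is at most $1-\gamma$ and no link is critical.

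\section{Conclusions}\label{sec:concl}

We have shown that a lossless FIFO network with Poisson sources and boundedly many rate changes can be simulated exactly at a cost per query that is polylogarithmic in the bit rate. This holds for almost all link speeds, if the network is feed-forward or has positive delays. In feed-forward networks it also holds at critical load under Condition (F). The fluid model remains essential, because its slopes guide the searches, but it no longer introduces an error.

\medskip

The results are asymptotic and assume exact real arithmetic. The constants grow quickly with the depth of the network and, for cyclic routes, with the ratio of the horizon to the smallest delay. We have not implemented the algorithm. Finite buffers with losses, sources that react to congestion, and critical links without fresh traffic are not covered by our upper bounds.

\end{document}
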